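# A Constant Number of Re-solves Is Nearly Optimal for Online Matching with Bounded Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study edge-weighted online bipartite matching with general capacities. Requests arrive according to Poisson processes with known rates, and each needs at most $D$ units of one resource. A re-solving policy routes requests with fixed probabilities, which it revises only at preset times. We prove that $(D/\varepsilon)^{O(1/\varepsilon^3)}$ equally spaced re-solves suffice to earn a $1-\varepsilon$ fraction of the reward of the optimal online policy on every instance. This number does not depend on the graph, capacities, rewards or arrival rates. The policy simulates an optimal online policy, so we do not claim that it is efficient. For unit demands we also find exact competitive ratios. If rewards depend only on the resource, the best ratio with epochs of lengths $\tau_j$ is $1-\exp(1-\prod_j(1+\tau_j))$. For unit capacities and arbitrary edge rewards, we find the best ratio for every schedule that re-solves once, or first re-solves no earlier than time $1/e$. In contrast, with arbitrary edge rewards, re-solving the standard fluid linear program never improves on the worst-case ratio $(1-e^{-D})/D$ of solving it once.

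*Key words:* online bipartite matching, re-solving, limited adaptivity, competitive ratio

## 1. Introduction

A platform holds non-replenishable resources of various capacities. Requests arrive at random, and each must at once be rejected or assigned to a resource with enough room. The reward depends on both the request and the resource. Orders assigned to warehouses and groups of riders assigned to cars are two examples.

A common way to operate such a platform is to solve an optimization problem, route requests with the resulting probabilities, and occasionally solve the problem again. Between re-solves the router needs no information about the state of the resources. Wang, Yan and Bei asked what this practice achieves non-asymptotically, that is, when capacities are not assumed large. With demands at most $D$, they proved a competitive ratio of $1/(2D)$ without re-solving and a larger bound with re-solving. They also gave an instance on which re-solving strictly helps.

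Their work leaves two basic questions. Can a few re-solves replace full adaptivity in a market of any size? And exactly how much is a given re-solving schedule worth in the worst case?

### Our Contribution

We work with Poisson arrivals of known rates on the horizon $[0,1]$. The **main contributions** are as follows.

1. **A constant number of re-solves is nearly optimal (Theorem 1).** With arbitrary capacities and edge rewards, and demands at most $D$, some policy with $(D/\varepsilon)^{O(1/\varepsilon^3)}$ equally spaced re-solves earns a $1-\varepsilon$ fraction of the optimal online reward. The guarantee holds instance by instance. Hence every competitive ratio attainable in this model is attainable, up to $\varepsilon$, with a constant number of re-solves. This is a statement about adaptivity and not about running time.

2. **The exact value of every schedule, for unit demands and rewards on resources (Theorem 2).** Equal spacing is optimal, and $K$ re-solves give exactly
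$$1-\exp\Big(1-\big(1+\tfrac1{K+1}\big)^{K+1}\Big).$$

3. **Exact ratios for edge rewards, with unit demands and capacities (Theorem 3).** The result covers all schedules with one re-solve and all schedules whose first re-solve is at time $1/e$ or later. One re-solve at the midpoint gives $0.660$. For unrestricted online policies the exact ratio is still unknown.

4. **The choice of program matters (Proposition 2).** Over all instances with demands at most $D$, re-solving the fluid linear program (LP) cannot improve the worst-case ratio, whatever the schedule.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 treats the fluid LP, Section 5 presents the main theorem, and Section 6 presents the exact ratios. Section 7 concludes. Proofs are in the Appendix.

## 2. Literature Review

One line of work studies unit demands and capacities. Feldman et al. (2009) first beat $1-1/e$ for unweighted matching with integral arrival rates. Chierichetti et al. (2025) proved an upper bound of $1-e^{1-e}\approx0.821$. Dütting, Feldman and Molina (2026) attained it for arbitrary rates, through an identity between Poisson matching and scheduling with exponential job sizes. Their efficient algorithm, like that of Xu (2026), recomputes a balanced flow after every match.

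For edge rewards, Yan (2024) obtained $0.645$ with a multistage algorithm. Afshinmehr and Ashuri (2026) and Feldman and Molina (2026) have now placed the optimal ratio between $0.7004$ and $0.7014$.

Section 6 builds directly on these papers. The proof of Theorem 2 adapts the posterior comparison and potential argument of Dütting et al. to epochs of positive length. Algorithm 3 is a piecewise-constant version of the policy of Feldman and Molina. Our hard instances use the graph of Chierichetti et al. and rare valuable requests as in Huang, Shu and Yan (2022). What is new in Section 6 is the exact dependence on the schedule. Theorem 1 uses none of these results.

A second line allows multi-unit demands. Alaei, Hajiaghayi and Liaghat (2013) and Jiang, Ma and Zhang (2021) give guarantees against the fluid LP, the latter a ratio of $0.319$ for arbitrary sizes. Their algorithms consult the current load of a resource at each arrival.

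### 2.1. Re-solving and Limited Adaptivity

Cooper (2002) observed that re-solving can hurt. Reiman and Wang (2008), Jasin and Kumar (2012), Bumpensanti and Wang (2020) and Vera and Banerjee (2021) show that it reduces regret over a long horizon $T$. In particular, Bumpensanti and Wang obtain bounded regret with $O(\log\log T)$ re-solves. The constants in these bounds depend on the instance, so they do not give a guarantee that is uniform over markets.

Perez-Salazar, Singh and Toriello (2022) study a single item with a limited number of thresholds. Feng and Niazadeh (2022) use stage-dependent concave programs for adversarial arrivals in batches, and Algorithm 2 has a similar form. In their model the algorithm sees a batch before assigning it, whereas our policies commit before an epoch begins.

## 3. Model

Let $G=(U,V,E)$ be a finite bipartite graph of resources and request types. We use the following notation.

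- $c_u$: the integer capacity of resource $u$.
- $d_v\in\{1,\dots,D\}$: the demand of type $v$. We assume $d_v\le c_u$ on every edge.
- $w_{uv}\ge0$: the reward on edge $(u,v)$.
- $\lambda_v>0$: the rate of the Poisson process of type $v$ on $[0,1]$. These processes are independent.
- $\mathrm{ON}$: the largest expected reward of any online policy.
- $\mathrm{OFF}$: the expected reward of the best assignment in hindsight.
- $\varphi(x)=(1-e^{-x})/x$, with $\varphi(0)=1$.

This is the limit of the $T$-round model of Wang, Yan and Bei as $T$ grows with $Tp_v=\lambda_v$. We do not treat finite $T$. No capacity or rate is assumed to be large.

**Re-solving policies.** A *schedule* with $K$ re-solves is a sequence $0=t_0<t_1<\dots<t_n=1$, where $n=K+1$. Epoch $j$ is $[t_{j-1},t_j)$ and has length $\tau_j$. At the start of each epoch, a *re-solving policy* uses the history and its own randomness to choose rates $x_{uv}\ge0$ on the edges, with $\sum_u x_{uv}\le\lambda_v$. During the epoch, each type-$v$ request is sent to $u$ with probability $x_{uv}/\lambda_v$ and is otherwise rejected. A request that is sent is accepted if and only if it fits.

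**Competitive ratio.** Write $\mathrm{ALG}$ for the expected reward of a policy. The *optimal ratio of a schedule* on a class of instances is the infimum over the class of $\sup\mathrm{ALG}/\mathrm{OFF}$. The supremum is over re-solving policies with that schedule.

**LP formulation.** For unit demands and $z\in\mathbb R_+^U$, define
$$\mathrm{LP}(z)=\max\Big\{\sum_{uv}w_{uv}x_{uv}:\ \sum_u x_{uv}\le\lambda_v,\ \ \sum_v x_{uv}\le z_u,\ \ x\ge0\Big\}.$$
Section 6 uses two known facts.

**Proposition 1** (Dütting et al. 2026, Theorems 3.1 and H.1). *With unit demands and capacities, $\mathrm{OFF}=\mathbb E\,\mathrm{LP}(Z)$, where the $Z_u$ are independent exponential variables of mean one.*

**Lemma 1** (Feldman and Molina 2026, Lemma 3.1; Afshinmehr and Ashuri 2026, Lemma 2.4). *There is an optimal solution $x^*(z)$ of $\mathrm{LP}(z)$ that is continuous in $z$ and has each $x^*_{uv}(z)$ nondecreasing in $z_u$.*

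## 4. Re-solving the Fluid LP Does Not Help in the Worst Case

At time $t$, with remaining capacities $c'_u$, the fluid LP is
$$\max\sum_{uv}w_{uv}x_{uv}\quad\text{s.t.}\quad\sum_u x_{uv}\le\lambda_v,\quad\sum_v d_vx_{uv}\le\frac{c'_u}{1-t},\quad x\ge0,\quad x_{uv}=0\text{ if }d_v>c'_u.\tag{1}$$
The heuristic of Wang, Yan and Bei solves (1) at the start of epoch $j$ and uses the solution scaled by a preset factor $\alpha_j\in[0,1]$.

**Proposition 2.** *On instances with demands at most $D$ and arbitrary edge rewards, the heuristic has competitive ratio at most $(1-e^{-D})/D$, for every schedule and all scaling factors. It attains this ratio with $\alpha_1=1$ and no re-solving.*

The improvements in their bounds therefore do not reflect a better worst case over this class. The weakness lies in program (1), as the next section shows.

## 5. A Constant Number of Re-solves Suffices

We imitate an optimal online policy. Freezing its decisions on a time grid fails, because it may fill resources and change plans arbitrarily many times within one epoch. We instead simulate it on a virtual copy of the system and keep the real system consistent with that copy.

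### 5.1. Slow and Fast Channels

Fix $\varepsilon\le1/20$ with $1/\varepsilon$ an integer, and put
$$\eta=\varepsilon^2/D,\qquad B=D/\varepsilon^4,\qquad I=\varepsilon^{-2}.$$
Let $\pi$ be an optimal Markov policy for the instance with rates $(1-\varepsilon)\lambda_v$ in which arrivals stop at time $1-\varepsilon$. It exists by the Bellman equation. Let $q_{uv}(t)$ be the rate at which $\pi$ assigns $v$ to $u$, given the state just before $t$. Its expected reward is $W=\mathbb E\int\sum w_{uv}q_{uv}(t)\,dt$.

A *channel* is a pair $(u,d)$ of a resource and a demand size. Its rate is $\rho_{ud}(t)=\sum_{v:d_v=d}q_{uv}(t)$. The bands $(B^{h(I+1)},B^{(h+1)(I+1)}]$, for $0\le h<1/\varepsilon$, are disjoint. So for one of them, say $(\Lambda_1,\Lambda_2]$, the policy earns at most $\varepsilon W$ on channels whose current rate lies in the band.

Call a channel *slow* while its rate is at most $\Lambda_1$, and *fast* while its rate exceeds $\Lambda_2$. Let $q^s,q^f$ be the corresponding parts of $q$, and $W^s,W^f$ their expected rewards. Then
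$$W^s+W^f\ge(1-\varepsilon)W.\tag{2}$$

Epochs have length $\beta=1/(\Lambda_1B^{i+1})$, where $i\in\{1,\dots,I\}$ is chosen in Lemma 4. In this section epoch $b$ means $[b\beta,(b+1)\beta)$. We have
$$\beta\le B^{-2},\qquad\Lambda_1\beta\le\eta,\qquad\Lambda_2\beta\ge1.\tag{3}$$

Give each channel two independent unit-rate Poisson processes $N_{ud}$ and $N'_{ud}$, called *tapes*. Let $S_{ud}(t)$ be the integral of $\rho_{ud}$ over the times up to $t$ at which the channel is slow. Let $S'_{ud}(t)$ be the integral over the other times up to $t$. In the *virtual run*, the channel has accepted
$$N_{ud}(S_{ud}(t))+N'_{ud}(S'_{ud}(t))$$
requests by time $t$. This is the random time-change representation of $\pi$ (Ethier and Kurtz 1986, Chapter 6).

### 5.2. The Algorithm

On slow channels, real arrivals are written onto the tape $N_{ud}$ a distance $\eta$ ahead of the point where the virtual run is reading. The virtual run thus learns of them with a harmless delay. On fast channels, the virtual run uses simulated arrivals. Each of its acceptances reserves room, which the real system then fills gradually.

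**Algorithm 1.** Generate each $N_{ud}$ on $[0,\eta]$, and generate each $N'_{ud}$. In epoch $b=0,1,\dots$, do the following.

1. Advance the virtual run to time $(b+1)\beta$. Each acceptance on a fast channel $(u,d)$ at time $t$ issues a *ticket* of size $d$. Its mix is $\theta_v=q_{uv}(t)/\rho_{ud}(t)$ on the types with $d_v=d$. Discard the ticket with probability $\varepsilon$. Otherwise it is active from epoch $b+1$.
2. Open a *slow stream* for each channel, whose rate on edge $(u,v)$ is the average of $q^s_{uv}$ over epoch $b$. Open a stream for each active ticket, with rate $\eta\theta_v/\beta$ on edge $(u,v)$. Let $\tilde x_{uv}$ be the total rate on the edge.
3. For each $v$, truncate $\tilde x$ to total rate at most $\lambda_v$, keeping the edges of highest reward first. Route with the resulting rates $x$, and simulate requests at the missing rates $\tilde x-x$. Attribute requests to streams at random, in proportion to the stream rates. Any such request, real or simulated, accepted or not, is a *hit*.
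4. At the end of the epoch, retire every ticket that was hit. Write the slow hits of each channel onto $N_{ud}$, mapping the epoch linearly onto $(\eta+S_{ud}(b\beta),\ \eta+S_{ud}((b+1)\beta)]$.

**Lemma 2.** *Algorithm 1 is a re-solving policy, and its virtual run has the law of $\pi$. The discard decisions and hit processes of the tickets are independent of each other and of the tapes.*

Call a hit at $u$ *good* if the total demand of all hits at $u$, up to and including it, is at most $c_u$. Every real good hit is accepted. It remains to show that good hits are valuable and simulated hits are not.

**Lemma 3.** *The expected total reward of good hits is at least $(1-4\varepsilon)(W^s+W^f)$.*

**Lemma 4.** *For some $i\in\{1,\dots,I\}$, the expected total reward of simulated hits is at most $9\varepsilon W$.*

Lemma 4 deals with the main difficulty. Tickets use arrivals later than $\pi$ did, when $\pi$ may need them elsewhere. An energy-increment argument, as in regularity lemmas, finds a time scale at which this delay causes little conflict.

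**Theorem 1.** *For every $D\ge1$ and $\varepsilon\in(0,1/2]$ there is $K=(D/\varepsilon)^{O(1/\varepsilon^3)}$ with the following property. On every instance with demands at most $D$, some policy with $K$ equally spaced re-solves satisfies $\mathrm{ALG}\ge(1-\varepsilon)\,\mathrm{ON}$.*

Thus, for each $D$, the best competitive ratio with $K$ re-solves converges to that of unrestricted online policies, although the latter is not known.

## 6. Exact Competitive Ratios for Unit Demands

Both upper bounds in this section use the graph of Chierichetti et al. (2025).

**Instance 1.** There are $m$ resources of unit capacity, and all demands and rewards are one. For each $k\ge2$, requests arrive at total rate $m/(k(k-1))$ and are adjacent to $k$ independent uniformly drawn resources. Requests with the same neighborhood form one type.

**Lemma 5.** *Instance 1 has $\mathrm{OFF}\ge m-2\sqrt m$. Fix a re-solving policy, possibly on an instance with further types added. Let $\sigma(t)$ be the expected fraction of resources to which no request of Instance 1 has been sent by time $t$. Then $\sigma$ is log-convex on each epoch, and*
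$$\sigma(t_j)\ge e^{-\tau_j}\sigma(t_{j-1})^{1+\tau_j}.\tag{4}$$

### 6.1. Rewards on Resources

Suppose $w_{uv}=w_u$. Put $P_j=\prod_{i\ge j}(1+\tau_i)$ and $P_{n+1}=1$, and define
$$\kappa_j(b,r)=\tau_jP_{j+1}\int_0^1\exp\Big(-b(P_{j+1}-1)-\tau_jP_{j+1}\big((1-s)r+sb\big)\Big)ds.$$
The function $h_j(r)=\kappa_j(\max\{1,r\},r)$ is positive, continuous and decreasing.

**Algorithm 2.** Split each resource into copies of unit capacity. At the start of epoch $j$, maximize the concave function
$$\sum_u w_u\int_0^{r_u}h_j(r)\,dr,\qquad r_u=\sum_v x_{uv},$$
over the feasible region of (1) for these copies. Route with the maximizer.

**Theorem 2.** *For unit demands, arbitrary capacities and rewards that depend only on the resource, the optimal ratio of every schedule is*
$$\Gamma=1-\exp\Big(1-\prod_{j=1}^n(1+\tau_j)\Big).$$
*Algorithm 2 attains it. The upper bound holds even with unit capacities and rewards.*

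By the arithmetic–geometric mean inequality, equal spacing maximizes $\Gamma$. Call the maximum $\Gamma_K$; it tends to $\Gamma_\infty=1-e^{1-e}$. A geometric schedule that halves the remaining time stays below $0.750$ however often it re-solves, while three equally spaced re-solves give $0.763$.

On Instance 1, Theorem 2 gives $\mathrm{ON}\ge\Gamma_\infty(m-2\sqrt m)$, while Lemma 5 limits $K$ re-solves to $\Gamma_Km$. Since $\Gamma_\infty-\Gamma_K=\Theta(1/K)$, the number of re-solves in Theorem 1 must be $\Omega(1/\varepsilon)$.

### 6.2. Rewards on Edges

For $a\in[0,\tau_1]$, define
$$L_0=0,\qquad L_1=a,\qquad 1+L_j=(1+\tau_j)(1+L_{j-1})\quad(j\ge2).$$
Put $\ell_j=L_j-L_{j-1}$ and $Q_j=\tau_j\varphi(\ell_j)$, and let
$$M(a)=1-e^{-L_n},\qquad A(a)=\sum_{j=1}^nQ_je^{-L_{j-1}}.$$
If a resource is hit at rate $\ell_j/\tau_j$ in epoch $j$, then $M$ is its probability of being hit and $A$ is its expected time before the first hit. The optimal policy balances the two.

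**Algorithm 3.** Choose $a$ with $M(a)=A(a)$. Initially all resources are *open*. At the start of epoch $j$, solve $\mathrm{LP}(z)$ with $z_u=\ell_j/\tau_j$ for open resources and $z_u=0$ for the others. Route with the solution $x$. Also simulate hits on each open resource at rate $z_u-\sum_vx_{uv}$. At the end of the epoch, close every resource that received a real or simulated hit.

**Theorem 3.** *Consider unit demands, unit capacities and arbitrary edge rewards. Suppose the schedule satisfies*
$$\sum_{j\ge2}(1-e^{-\tau_j})\le1-1/e.\tag{5}$$
*Then $M(a)=A(a)$ has a unique solution in $[0,\tau_1]$. The common value $\gamma$ is the optimal ratio of the schedule, and Algorithm 3 attains it.*

Condition (5) holds whenever $K\le1$ or $t_1\ge1/e$. It also holds for two equally spaced re-solves. The table gives the optimal ratios for equal spacing, rounded to three decimals. A dash marks a case that Theorem 3 does not cover.

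| Re-solves $K$ | 0 | 1 | 2 | 3 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Rewards on resources | 0.632 | 0.713 | 0.746 | 0.763 | 0.799 | 0.821 |
| Rewards on edges, unit capacities | 0.632 | 0.660 | 0.674 | – | – | – |

## 7. Conclusions

With bounded demands and known Poisson rates, a number of re-solves that is independent of the market recovers almost all of the value of adaptivity. For unit demands we determined the worst-case value of every schedule when rewards are on resources, and of the schedules satisfying (5) when rewards are on edges and capacities are one.

Three questions remain. The number of re-solves needed in Theorem 1 lies between $\Omega(1/\varepsilon)$ and $(D/\varepsilon)^{O(1/\varepsilon^3)}$, and we do not know whether it is polynomial in $1/\varepsilon$. We also do not know whether it must grow with $D$. Finally, extending Theorem 3 to all schedules would, by Theorem 1, determine the optimal ratio for edge-weighted online stochastic matching.

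## References

Afshinmehr, M., A. Ashuri. 2026. (Almost) tight bounds for weighted online stochastic matching. arXiv:2612.35387.

Alaei, S., M. Hajiaghayi, V. Liaghat. 2013. The online stochastic generalized assignment problem. *APPROX*.

Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7).

Chierichetti, F., M. Giacchini, A. Panconesi, A. Vattani. 2025. A new impossibility result for online bipartite matching problems. *ICALP*.

Cooper, W. L. 2002. Asymptotic behavior of an allocation policy for revenue management. *Operations Research* 50(4).

Dütting, P., M. Feldman, M. Molina. 2026. Optimal online stochastic matching. arXiv:2610.19866.

Ethier, S. N., T. G. Kurtz. 1986. *Markov Processes: Characterization and Convergence*. Wiley.

Feldman, J., A. Mehta, V. Mirrokni, S. Muthukrishnan. 2009. Online stochastic matching: Beating 1−1/e. *FOCS*.

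Feldman, M., M. Molina. 2026. Online weighted stochastic matching: Nearly tight bounds and separations. arXiv:2612.37654.

Feng, Y., R. Niazadeh. 2022. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.

Huang, Z., X. Shu, S. Yan. 2022. The power of multiple choices in online stochastic matching. *STOC*.

Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37(2).

Jiang, J., W. Ma, J. Zhang. 2021. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. arXiv:2107.02058.

Perez-Salazar, S., M. Singh, A. Toriello. 2022. The IID prophet inequality with limited flexibility. Preprint.

Reiman, M. I., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research* 33(2).

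Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).

Wang, H., Z. Yan, X. Bei. A non-asymptotic analysis for re-solving heuristic in online matching.

Xu, P. 2026. Online stochastic matching: Balanced flows and improved integral-rate bounds. arXiv:2612.22276.

Yan, S. 2024. Edge-weighted online stochastic matching: Beating 1−1/e. *SODA*.

## Appendix. Proofs

### A. Proofs of Section 4

**Proof of Proposition 2.** *Upper bound.* Take one resource of capacity $D$. Type 1 has demand $1$, reward $1$ and rate $D$. Type 2 has demand $D$, reward $\delta^{-2}$ and rate $\delta$, where $\delta$ is small.

While the resource is untouched, (1) gives type 2 rate $\delta$ and type 1 rate at least $D'=D(1-\delta)$. Let $\alpha(t)$ be the scaling factor in force at time $t$. Type 2 fits only in an untouched resource, so
$$\mathrm{ALG}\le D+\delta^{-1}\int_0^1\alpha(t)e^{-D'\int_0^t\alpha}\,dt\le D+\delta^{-1}\varphi(D').$$
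Since $\mathrm{OFF}\ge\delta^{-2}(1-e^{-\delta})$, letting $\delta\to0$ gives the bound $\varphi(D)$.

*Lower bound.* Fix a resource of capacity $c$. Without re-solving, it is sent requests of size $d$ at a constant rate $y_d$, where $\sum_d dy_d\le c$. Let $G(t,k)$ be the expected time in $[0,t]$ during which the total demand sent is less than $k$. Then $G(t,0)=G(0,k)=0$, and for $k\ge1$,
$$\partial_tG(t,k)=1-\sum_dy_d\big[G(t,k)-G(t,(k-d)^+)\big].$$
Put $g(t,k)=(k/c)(1-e^{-ct/k})$ and $g(t,0)=0$. Since $g(t,k)/k$ is nonincreasing in $k$, we have $g(t,k)-g(t,(k-d)^+)\le(d/k)g(t,k)$. Also $\partial_tg=1-(c/k)g$. So $g$ is a subsolution, and induction on $k$ gives $G\ge g$.

A request of size $d$ fits whenever the total demand sent is less than $k=c-d+1$, and $c/k\le d$. Each edge therefore earns at least a fraction $g(1,k)=\varphi(c/k)\ge\varphi(D)$ of its LP reward. The LP value at time $0$ is at least $\mathrm{OFF}$, because the expected hindsight assignment is feasible. ∎

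### B. Proofs of Section 5

**Proof of Lemma 2.** By induction, at the start of epoch $b$ the tape $N_{ud}$ is known up to $\eta+S_{ud}(b\beta)$. By (3), $S_{ud}$ grows by at most $\eta$ in an epoch. So Step 1 can be carried out, and the rates $x$ are fixed when the epoch starts.

Given everything so far, the hits of different streams in the epoch are independent Poisson processes. A slow stream has mean equal to the length of the interval onto which it is written. A ticket stream has mean $\eta$. Each epoch therefore extends the tapes, and the hit processes of active tickets, by fresh Poisson segments whose lengths are determined by what has already been revealed.

This has the same law as revealing, piece by piece, independent unit-rate Poisson processes drawn in advance. We take that view from now on, and continue all these processes beyond the horizon. ∎

**Proof of Lemma 3.** Fix a resource $u$ and a time $t$ in epoch $b$. Let $\mathcal T$ be a set of tickets of $u$ that is determined by the virtual run up to $t$. We claim that, given this run, both of the following hold with probability at least $1-2\varepsilon$:

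- **(i)** For each $d$, the slow hits on $(u,d)$ through the end of epoch $b$ number at most $N_{ud}(S_{ud}(t))$.
- **(ii)** The total demand of all hits of tickets in $\mathcal T$ is at most the total size of those tickets, including discarded ones.

For (i), these slow hits are written on the tape at positions at most $\eta+S_{ud}((b+1)\beta)\le S_{ud}(t)+2\eta$. Given the virtual run up to $t$, the tape beyond $S_{ud}(t)$ is a fresh Poisson process. So (i) fails with probability at most $2D\eta=2\varepsilon^2$.

For (ii), let $k=|\mathcal T|\ge1$. Let $X'$ be the number of discarded tickets in $\mathcal T$, and let $X$ be the total number of hits beyond the first hit of each ticket. A ticket that is not discarded has a Poisson($\eta$) number of hits, conditioned to be positive. Its expected number of extra hits is $\eta/(1-e^{-\eta})-1\le\eta$. If (ii) fails, then $DX\ge X'+1$. Hence it fails with probability at most
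$$D\,\mathbb E\frac{X}{X'+1}\le Dk\eta\;\mathbb E\frac1{\mathrm{Bin}(k-1,\varepsilon)+1}\le\frac{D\eta}{\varepsilon}=\varepsilon.$$
This proves the claim. By Lemma 2, it remains true if we also condition on the randomness of a ticket outside $\mathcal T$.

*Slow hits.* Let $C_u(b)$ be the total demand of the hits at $u$ through the end of epoch $b$, and let $b(t)$ be the epoch containing $t$. The slow rates in Step 2 are epoch averages of $q^s$. So the expected reward of good slow hits is at least
$$\mathbb E\int_0^1\sum_{uv}w_{uv}q^s_{uv}(t)\,\mathbf 1\{C_u(b(t))\le c_u-d_v\}\,dt.$$
Apply the claim with $\mathcal T$ the set of all tickets of $u$ issued by time $t$. It contains every ticket of $u$ that is active in an epoch up to $b(t)$. Under (i) and (ii), $C_u(b(t))$ is at most the virtual load of $u$ at time $t$. For almost every $t$, this load is at most $c_u-d_v$ whenever $q_{uv}(t)>0$. The displayed quantity is therefore at least $(1-2\varepsilon)W^s$.

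*Ticket hits.* Tickets are issued at the rate of their channel, so
$$\mathbb E\sum_{\text{tickets}}\sum_v\theta_vw_{uv}=W^f.$$
Every ticket is issued by time $1-\varepsilon$. It is kept and then hit before time $1$ with probability at least
$$(1-\varepsilon)\big(1-e^{-\eta(\varepsilon/\beta-1)}\big)\ge(1-\varepsilon)^2,$$
by (3). The type of its first hit is an independent draw from $\theta$.

Suppose that the first hit falls in epoch $b$. Apply the claim at $t=b\beta$, with $\mathcal T$ the set of all other tickets of $u$ issued by then. The virtual load at $b\beta$ is at most $c_u$ and includes the size of this ticket. So under (i) and (ii) the first hit is good. Good ticket hits thus have expected reward at least $(1-\varepsilon)^2(1-2\varepsilon)W^f\ge(1-4\varepsilon)W^f$. ∎

**Proof of Lemma 4.** For a type $v$ and a reward level $y\ge0$, put
$$F(t)=F_{v,y}(t)=\sum_{u:\,w_{uv}>y}q^f_{uv}(t),$$
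extended by zero outside $[0,1]$. For a family $G=(G_{v,y})$ of random functions, define
$$\|G\|^2=\mathbb E\sum_v\frac1{\lambda_v}\int_0^\infty\!\!\int_{\mathbb R}G_{v,y}(t)^2\,dt\,dy.$$
We have $\mathbb E\sum_v\iint F=W^f$ and $F\le\lambda_v$, so $\|F\|^2\le W$.

*Choice of scale.* Let $F_i$ be obtained by averaging $F$ over consecutive intervals of length $1/(\Lambda_1B^i)$. These grids are nested, so the differences $F_{i+1}-F_i$ are orthogonal. Hence some $i\in\{1,\dots,I\}$ has
$$\|F_{i+1}-F_i\|^2\le W/I=\varepsilon^2W.$$
Fix this $i$. Then $f=F_{i+1}$ is the average of $F$ over each epoch.

Let $p=1-e^{-\eta}$, so that $p\ge(1-\varepsilon)\eta$. Define the delayed average
$$\widehat G(t)=\sum_{j\ge1}p(1-p)^{j-1}G(t-j\beta).$$
The map $G\mapsto\widehat G$ is a linear contraction.

The function $F_i$ is nonnegative and constant on intervals of length $B\beta$. Its difference from its shift by $j\beta$ therefore has squared norm at most $2(j/B)\|F_i\|^2$. The mean of $j$ is $1/p$, so Jensen's inequality gives $\|\widehat F_i-F_i\|^2\le2W/(pB)\le4\varepsilon^2W$. Thus
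$$\|\widehat f-f\|\le2\|f-F_i\|+\|\widehat F_i-F_i\|\le4\varepsilon\sqrt W.\tag{6}$$

*Concentration of the tickets.* Fix $v$ and $y$. For a ticket of resource $u$, write $\vartheta=\theta_v\mathbf 1\{w_{uv}>y\}$. The ticket was issued on a fast channel, so $\vartheta\le\lambda_v/\Lambda_2$. In epoch $b$, the ticket streams request type $v$ on edges of reward above $y$ at total rate
$$Y=\frac\eta\beta\sum_{\text{active tickets}}\vartheta.$$

Given the virtual run, tickets are active independently. A ticket issued $j\ge1$ epochs earlier is active with probability $k_j/\eta$, where $k_j=(1-\varepsilon)\eta(1-p)^{j-1}$. So the conditional mean of $Y$ is $\bar Y=\beta^{-1}\sum k_j\vartheta$, summed over earlier tickets. Its conditional variance is at most $\eta\beta^{-2}\sum k_j\vartheta^2$.

The sum $\bar Y$ has compensator $g(t)=\sum_jk_jf(t-j\beta)$, for $t$ in epoch $b$, and $g\le\widehat f$. By the martingale isometry and $k_j\le\eta$,
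$$\mathbb E(\bar Y-g)^2=\beta^{-2}\,\mathbb E\sum k_j^2\vartheta^2\le\eta\beta^{-2}\,\mathbb E\sum k_j\vartheta^2.$$
Adding the two contributions and using (3),
$$\mathbb E(Y-g)^2\le\frac{2\eta\lambda_v}{\beta\Lambda_2}\,\mathbb Eg\le2\varepsilon^2\lambda_v\,\mathbb Eg.$$
Since $\int g\le\int F$, we obtain
$$\|Y-g\|^2\le2\varepsilon^2W.\tag{7}$$

*The truncated reward.* Let $s$ be the total rate of the slow streams on the same edges. The supply constraint of $\pi$ gives $s+f\le(1-\varepsilon)\lambda_v$. Step 3 keeps the highest rewards first, so
$$\sum_uw_{uv}(\tilde x_{uv}-x_{uv})=\int_0^\infty(s+Y-\lambda_v)^+\,dy.$$
Using $(z-c)^+\le z^2/(4c)$ for $c>0$,
$$(s+Y-\lambda_v)^+\le\big((Y-g)+(\widehat f-f)-\varepsilon\lambda_v\big)^+\le\frac{(Y-g)^2+(\widehat f-f)^2}{2\varepsilon\lambda_v}.$$
Sum over $v$, integrate over $t$ and $y$, and take expectations. By (6) and (7), the result is at most $18\varepsilon^2W/(2\varepsilon)=9\varepsilon W$. ∎

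**Proof of Theorem 1.** First, $W\ge(1-\varepsilon)^2\,\mathrm{ON}$. To see this, rescale the reduced instance to the horizon $[0,1]$, where its rates are $(1-\varepsilon)^2\lambda_v$. Add simulated requests to restore the rates $\lambda_v$, and run an optimal policy that cannot tell real requests from simulated ones. Each request it accepts is real with probability $(1-\varepsilon)^2$.

Every real good hit is accepted. So Lemmas 3 and 4 and inequality (2) give
$$\mathrm{ALG}\ge(1-4\varepsilon)(1-\varepsilon)W-9\varepsilon W\ge(1-16\varepsilon)\,\mathrm{ON}.$$
For every choice of the band and of $i$, the integer $1/\beta$ divides $B^{(I+1)/\varepsilon}$. The single schedule with this many equal epochs therefore serves all instances. Replacing $\varepsilon$ by $1/\lceil16/\varepsilon\rceil$ completes the proof. ∎

### C. Proofs of Section 6

**Proof of Lemma 5.** For a set of $xm$ resources, the adjacent requests have total rate
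$$m\sum_{k\ge2}\frac{1-(1-x)^k}{k(k-1)}=mx(1-\ln x).\tag{8}$$
By the max-flow min-cut theorem, $\sum_uZ_u-\mathrm{LP}(Z)$ is the largest excess of $\sum_{u\in J}Z_u$ over (8), taken over sets $J$ of resources.

Let $J$ have size $xm>0$, and put $z=-\ln x$. Then $\sum_{u\in J}Z_u\le zxm+\sum_u(Z_u-z)^+$. So the excess is at most
$$\sum_u(Z_u-z)^+-me^{-z}\le\int_0^\infty\big|\#\{u:Z_u>s\}-me^{-s}\big|\,ds.$$
The right side does not depend on $J$, and its expectation is at most $\int_0^\infty\sqrt{me^{-s}}\,ds=2\sqrt m$. Proposition 1 gives the first claim.

Suppose that at the start of epoch $j$ a fraction $x$ of the resources has been sent no request of Instance 1. By (8), these resources receive such requests at average rate at most $1-\ln x$. By Jensen's inequality, the expected fraction remaining after the epoch is at least $xe^{-\tau_j(1-\ln x)}=e^{-\tau_j}x^{1+\tau_j}$. This is convex in $x$, which gives (4). Within an epoch, $\sigma$ is a mixture of exponential functions of time, and hence log-convex. ∎

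**Proof of Theorem 2.** *Upper bound.* Inequality (4) says that $1-\ln\sigma(t_j)\le(1+\tau_j)(1-\ln\sigma(t_{j-1}))$. So $\sigma(1)\ge e^{1-P_1}$, and $\mathrm{ALG}\le\Gamma m$ on Instance 1. Let $m\to\infty$.

*Lower bound.* Splitting resources into copies does not change $\mathrm{OFF}$. A resource accepts at least as many requests as it has copies that were sent one. So we may assume unit capacities.

Within an epoch, the requests sent to different resources form independent Poisson processes. We may therefore construct the run from independent unit exponentials $Z_u$, with $u$ matched when its integrated rate reaches $Z_u$. Let $\mathcal F_j$ be generated by the sets of free resources at times $t_0,\dots,t_{j-1}$.

For a resource that is free at $t_{j-1}$, let $b_u$ be one plus its integrated rate so far. By memorylessness, $b_u=\mathbb E[Z_u\mid\mathcal F_j]$. Also $b_u\le1/(1-t_{j-1})$. This follows by induction from the constraint in (1) and the inequality $(1+\tau_j)(1-t_j)\le1-t_{j-1}$.

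Define
$$\Phi_j=\sum_{u\text{ matched}}w_u+\sum_{u\text{ free}}w_u\big(1-e^{-b_u(P_j-1)}\big),$$
evaluated at $t_{j-1}$. Then $\Phi_1=\Gamma\sum_uw_u$, and $\Phi_{n+1}$ is the final reward.

A free resource with rate $r_u$ stays free with probability $e^{-\tau_jr_u}$, in which case $b_u$ grows by $\tau_jr_u$. So its term in the potential decreases in expectation by
$$w_ue^{-b_u(P_{j+1}-1)}\big(e^{-\tau_jP_{j+1}r_u}-e^{-\tau_jP_{j+1}b_u}\big)=w_u\kappa_j(b_u,r_u)(b_u-r_u)\le w_uh_j(r_u)(b_u-r_u).$$
The inequality holds because $\kappa_j$ decreases in its first argument. If $b_u\ge r_u$, then $b_u\ge\max\{1,r_u\}$ and the factor $b_u-r_u$ is nonnegative. If $b_u<r_u$, then $b_u<\max\{1,r_u\}$ and that factor is negative.

Let $Y_u=\sum_vx^*_{uv}(Z)\le Z_u$. Restricted to the free resources, $\mathbb E[x^*(Z)\mid\mathcal F_j]$ is feasible for (1), since $\mathbb E[Y_u\mid\mathcal F_j]\le b_u\le1/(1-t_{j-1})$. First-order optimality of $r$ then gives
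$$\sum_{u\text{ free}}w_uh_j(r_u)(b_u-r_u)\le\sum_{u\text{ free}}w_uh_j(r_u)\,\mathbb E[Z_u-Y_u\mid\mathcal F_j]\le h_j(0)\sum_uw_u\,\mathbb E[Z_u-Y_u\mid\mathcal F_j].$$
By Proposition 1,
$$\mathbb E[\Phi_j-\Phi_{j+1}]\le h_j(0)\Big(\sum_uw_u-\mathrm{OFF}\Big).$$
The values $h_j(0)=e^{1-P_{j+1}}-e^{1-P_j}$ sum to $\Gamma$. Summing over $j$ yields $\mathrm{ALG}\ge\Gamma\cdot\mathrm{OFF}$. ∎

**Proof of Theorem 3.** *The root.* Let $L(t)$ interpolate linearly between the points $(t_j,L_j)$. Its slopes are $a/\tau_1\le1$ and then $1+L_{j-1}$, so it is convex. We have $M=\int_0^1L'e^{-L}$ and $A=\int_0^1e^{-L}$. As $a$ grows, $M$ increases strictly and $A$ decreases.

If $L_n\le1$, then $L(t)\le t$ and so $A\ge1-1/e\ge M$. For $j\ge2$, we have $Q_j\le1-e^{-\tau_j}$ and
$$Q_j(1+L_{j-1})e^{-L_{j-1}}=e^{-L_{j-1}}-e^{-L_j}.\tag{9}$$
At $a=0$, equations (9) and (5) give $M\le\sum_{j\ge2}Q_j\le1-1/e$. Hence $L_n\le1$ and $M\le A$. At $a=\tau_1$, we have $L'\ge1$, so $M\ge A$. A unique root follows. At the root we cannot have $L_n<1$, so
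$$\gamma\ge1-1/e\ge\sum_{j\ge2}Q_j.\tag{10}$$

*Lower bound.* Each open resource is hit at total rate exactly $\ell_j/\tau_j$. So the open set at the start of epoch $j$ has the law of $\{u:Z_u>L_{j-1}\}$. An open resource is free until its first hit. Epoch $j$ therefore earns at least $Q_j$ times the expected value of its LP. We bound these values by exhibiting feasible solutions.

Let $g(s)=\sum_{uv}w_{uv}\,\mathbb E\,x^*_{uv}(s,Z_{-u})$, where the capacity of $u$ is set to $s$. By Lemma 1, $g$ is continuous and nondecreasing, with $g(0)=0$. By Proposition 1, $\mathrm{OFF}=\int_0^\infty e^{-s}\,dg(s)$.

For $j\ge2$, take the conditional expectation of $x^*(Z)$ given the open set, and restrict it to open resources. It is feasible, because $\mathbb E[Z_u\mid Z_u>L_{j-1}]=1+L_{j-1}=\ell_j/\tau_j$. Its expected value is $\int e^{-\max\{s,L_{j-1}\}}\,dg(s)$.

For $j=1$, define
$$\psi(s)=\frac1{Q_1}\Big(\gamma-\sum_{j\ge2}Q_je^{-(L_{j-1}-s)^+}\Big).$$
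This function is continuous and nonincreasing. It satisfies $\psi(0)=1$ because $\gamma=A$, and $\psi\ge0$ by (10). Let $\xi\in[0,\infty]$ be independent of $Z$ with $\mathbb P(\xi>s)=\psi(s)$, and take
$$x_{uv}=\mathbb E\,x^*_{uv}(\min\{Z_u,\xi\},Z_{-u}).$$
By Lemma 1, $x\le\mathbb E\,x^*(Z)$, so the supply constraints hold. By (9) and $\gamma=M$,
$$\sum_vx_{uv}\le\int_0^\infty\psi(s)e^{-s}\,ds=\frac{1-e^{-a}}{Q_1}=\frac a{\tau_1}.$$
So $x$ is feasible, and its value is $\int\psi(s)e^{-s}\,dg(s)$. Summing over the epochs,
$$\mathrm{ALG}\ge\int_0^\infty e^{-s}\Big(Q_1\psi(s)+\sum_{j\ge2}Q_je^{-(L_{j-1}-s)^+}\Big)dg(s)=\gamma\cdot\mathrm{OFF}.$$

*Upper bound.* Let $\mathcal C$ be the set of vectors $(\sigma_1,\dots,\sigma_n)\in[0,1]^n$ with $\sigma_j\ge e^{-\tau_j}\sigma_{j-1}^{1+\tau_j}$ for all $j$, where $\sigma_0=1$. It is compact and convex. On $\mathcal C$, define the concave functions
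$$\mathsf M=1-\sigma_n,\qquad\mathsf A=\sum_j\tau_j\int_0^1\sigma_{j-1}^{1-s}\sigma_j^{s}\,ds.$$
If $\mathsf M>\gamma$, then $\sigma_n<e^{-L_n}$. Backward induction through the constraints gives $\sigma_j<e^{-L_j}$ for all $j\ge1$, and so $\mathsf A\le A(a)=\gamma$. Thus $\min\{\mathsf M,\mathsf A\}\le\gamma$ on $\mathcal C$. By the minimax theorem, some $\omega\in[0,1]$ satisfies $(1-\omega)\mathsf M+\omega\mathsf A\le\gamma$ on $\mathcal C$.

Take Instance 1 with its rewards changed to $1-\omega$. Give each resource a private type of rate $\delta$ and reward $\omega/\delta$. A private request can be accepted only if no request of Instance 1 has yet been sent to its resource. By Lemma 5, the vector $(\sigma(t_j))_j$ lies in $\mathcal C$ and $\int_0^1\sigma\le\mathsf A$. So every re-solving policy earns at most
$$m\big((1-\omega)\mathsf M+\omega\mathsf A\big)\le\gamma m.$$

In hindsight, give each resource to a private request if one arrives, and use a maximum matching of Instance 1 on the remaining resources. This earns at least
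$$\omega m\varphi(\delta)+(1-\omega)e^{-\delta}(m-2\sqrt m)\ge e^{-\delta}(m-2\sqrt m).$$
Letting $m\to\infty$ and $\delta\to0$ shows that the optimal ratio of the schedule is at most $\gamma$. ∎
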